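# A SIZE-INDEPENDENT RELAXATION BOUND FOR KOHN-SHAM MODELS WITH CONCAVE EXCHANGE-CORRELATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Metallic systems are usually computed with fractional occupation numbers, which replaces the Kohn-Sham problem by a relaxation. We show that, for complex orbitals and a concave local exchange-correlation energy, this relaxation lowers the total energy by at most a constant that is independent of the number of electrons. No spectral gap is assumed. For molecules in $\mathbb R^3$, the constant depends only on the largest nuclear charge in a unit ball and on a growth bound for the exchange-correlation potential. For discretized models with a positive semidefinite interaction matrix, it is a quarter of the largest diagonal entry of that matrix. The proof uses a method that rounds an ensemble to integer occupations by plane rotations. We also show that every local minimizer of the unrelaxed problem obeys the Aufbau principle up to a bounded total energy. When there is no exchange-correlation term, every local minimizer is therefore within a constant of the global minimum of the relaxation.

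**Key words.** Kohn-Sham energy minimization, ensemble density functional theory, orthogonality constraints, relaxation and rounding, Aufbau principle

**AMS subject classifications.** 15A18, 65K10, 81V55, 90C22, 90C26

## 1. Introduction.

Kohn-Sham density functional theory (KSDFT) [12] minimizes an energy over $p_e$ orthonormal orbitals, or equivalently over projections of rank $p_e$. In a metal, many eigenvalues of the Hamiltonian lie close to the Fermi level, and the occupied subspace is hard to determine. The usual remedy is to allow occupation numbers between 0 and 1. This gives the extended model [1] and, once an entropy is added, the ensemble model (EDFT) [18].

Ulbrich, Wen, Yang, Klöckner and Lu [23] take this route. They describe the standard model as ill-posed for metals, write EDFT in a single matrix variable on a sphere, and prove that the accumulation points of a proximal gradient method are stationary. Further algorithms for ensemble models are analyzed in [7, 9].

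Two questions about this change of model remain. The first is how far the relaxed problem is from the original one, and whether a good solution of the original can be recovered from an ensemble. The second is how bad the local minimizers of the original problem can be when there is no gap. One might expect both errors to grow with the system, since each open-shell atom can contribute its own fractional orbitals. Indeed, occupying these orbitals independently at random costs a Hartree self-energy for each of them.

In Hartree-Fock theory the first question is settled by Lieb's variational principle [3, 14]: the relaxation is exact, because the exchange term cancels the self-energy. The Kohn-Sham energy has no such cancellation, and its relaxation need not be exact [8, 15]. The relation between the two Kohn-Sham functionals is reviewed in [13], and their common leading order in the semiclassical limit is identified in [11]. Optimality conditions under a gap assumption are studied in [17]. Ground states with prescribed occupation numbers, their hull problem and the Aufbau principle are treated in [24].

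General tools from optimization give bounds that grow with the number of constraints, which is here the number of grid points. Examples are the Shapley-Folkman estimate [2], rank reduction for semidefinite programs [6, 22], and the Grothendieck-type bound for local optima in [19]. We know of no earlier bound for either question that is uniform in the size of the system.

In this paper, we prove such bounds for complex orbitals and concave exchange-correlation energies. Let $E_{KS}$ and $E_{ext}$ be the infima of the standard and the extended model. For a molecule in $\mathbb R^3$ with a local exchange-correlation potential of size at most $c_{xc}\rho^{1/3}$, Theorem 5.2 states that
$$0\le E_{KS}-E_{ext}\le C,$$
where $C$ depends only on $c_{xc}$ and on the largest nuclear charge in a unit ball. Apart from this, the number of electrons and the number and arrangement of the nuclei are arbitrary. For a discretized model, one can take $C=\ell/4$, where $\ell$ is the largest diagonal entry of the interaction matrix. Within the class of discretized models, the order of this bound is optimal for every $p_e$. The proof is constructive: any ensemble with $p$ orbitals, such as an iterate of the method in [23], is rounded by at most $p-1$ plane rotations.

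For the second question, we show that at any local minimizer of the standard model, the $m$th highest occupied level exceeds the $m$th lowest unoccupied level by at most $Cm^{-5/3}$ for molecules, and by at most $\ell/(2m^2)$ for discretized models. These bounds are summable in $m$. In the reduced Hartree-Fock model, which has no exchange-correlation term, every local minimizer is consequently within a constant of $E_{ext}$ (Theorems 4.4 and 5.3).

Several ingredients have precedents. Rotations of two orbitals and random phases appear in the proofs of Lieb's principle [3, 14], and the pairwise update of occupations is that of pivotal sampling [10]. The second variation along a single occupied-unoccupied pair is used in [4]. Our bound on the electrostatic potential adapts a maximum principle argument from Thomas-Fermi-von Weizsäcker theory [20, 21]. The new steps are a potential function that determines which pair to rotate, and a singular value estimate that uses all $m^2$ occupied-unoccupied pairs at once.

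Section 2 defines the models. The rounding method and its analysis are given in Section 3, and local minimizers are studied in Section 4. Section 5 proves the uniform bounds for molecules.

### 1.1. Notation and Preliminaries.

For a vector or function $\psi$, the rank-one operator $\phi\mapsto\langle\psi,\phi\rangle\psi$ is written $\psi\psi^*$. The density of $D=\sum_if_i\psi_i\psi_i^*$ is $\rho_D=\sum_if_i|\psi_i|^2$. The Frobenius (Hilbert-Schmidt) norm is $\|\cdot\|_F$, and $B_t(y)$ is the ball of radius $t$ about $y$. Pairings with an unbounded operator are understood as quadratic forms. The letter $c$ denotes positive absolute constants.

We use three standard inequalities on $\mathbb R^3$; see [16]. The Coulomb uncertainty principle is
$$\int\frac{|\psi(r)|^2}{|r-y|}\,dr\le\|\psi\|\,\|\nabla\psi\|. \tag{1.1}$$
The Lieb-Thirring inequality is
$$\int\rho_D^{5/3}\le c\operatorname{tr}(-\Delta D)\qquad\text{for }0\preceq D\preceq I. \tag{1.2}$$
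The Cwikel-Lieb-Rozenblum (CLR) bound, in Birman-Schwinger form, states that for $0\le\nu\in L^{3/2}$ the operator with kernel $\sqrt{\nu(r)}\,|r-r'|^{-1}\sqrt{\nu(r')}$ is compact and has at most $c\lambda^{-3/2}\int\nu^{3/2}$ eigenvalues larger than $\lambda>0$.

## 2. Preliminaries.

### 2.1. The KSDFT Model.

As in [23], we ignore spin and use complex orbitals. The energy of a density matrix $D$ on a Hilbert space $\mathcal H$ is
$$E(D)=\operatorname{tr}(AD)+\tfrac12\|\rho_D\|_c^2+E_{xc}(\rho_D), \tag{2.1}$$
where $\|\cdot\|_c$ is the Coulomb seminorm. We consider two settings.

ASSUMPTION 2.1 (discretized model). *The space $\mathcal H$ is a subspace of $\mathbb C^n$ of dimension at least $p_e$, and $A$ is any Hermitian operator on $\mathcal H$. We have $\|u\|_c^2=u^*Ku$ with $K$ real, symmetric and positive semidefinite. The function $E_{xc}$ is concave and continuously differentiable on $\mathbb R^n_+$. We set $\ell=\max_xK_{xx}$.*

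The subspace allows for a planewave cutoff. On a periodic cubic grid in three dimensions with spacing $h$, one has $K=4\pi h^{-3}L^\dagger$, where $L$ is the seven-point discretization of $-\Delta$. Then
$$\ell=\frac{4\pi}{hn}\sum_{\theta\ne0}\Big(4\sum_{j=1}^3\sin^2\frac{\theta_j}2\Big)^{-1}\le\frac ch,$$
where $\theta$ runs over the discrete frequencies. Hence $\ell$ stays bounded when the cell grows at fixed resolution.

ASSUMPTION 2.2 (molecular model). *We have $\mathcal H=L^2(\mathbb R^3;\mathbb C)$ and*
$$A=-\tfrac12\Delta-\mathfrak m*|r|^{-1},\qquad\|u\|_c^2=\iint\frac{\overline{u(r)}u(r')}{|r-r'|}\,dr\,dr',\qquad E_{xc}(\rho)=\int g(\rho).$$
*Here $\mathfrak m=\sum_jq_j\delta_{\hat r_j}$ is a finite sum of positive point charges with $\mathfrak m(B_1(y))\le z$ for all $y$. The function $g\in C^1([0,\infty))$ is concave, $g(0)=0$, and $-c_{xc}t^{1/3}\le g'(t)\le0$.*

This covers the Dirac-Slater exchange, for which $g$ is a negative multiple of $t^{4/3}$, and the reduced Hartree-Fock model $g=0$. A correlation term may be added as long as the sum has the stated properties. The closed-shell model with two electrons per orbital is also covered: after a dilation by the factor 2, its energy is eight times an energy of the form (2.1) with halved nuclear charges.

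### 2.2. Extended and Ensemble DFT Models.

Let $\mathcal D$ be the set of Hermitian $D$ with $0\preceq D\preceq I$ and $\operatorname{tr}D=p_e$. In the molecular model we also require $\operatorname{tr}(-\Delta D)<\infty$. Let $\mathcal P$ be the set of projections in $\mathcal D$. The standard and extended models are
$$E_{KS}=\inf_{P\in\mathcal P}E(P),\qquad E_{ext}=\inf_{D\in\mathcal D}E(D). \tag{2.2}$$

An *ensemble* $(X,f)$ consists of orthonormal orbitals $X=[\psi_1,\dots,\psi_p]$, of finite kinetic energy, and occupations $f\in[0,1]^p$ with $\sum_if_i=p_e$. Its density matrix is $D=\sum_if_i\psi_i\psi_i^*$. The EDFT model at temperature $\alpha$ minimizes
$$M(X,f)=E(D)+\alpha R(f),\qquad R(f)=\sum_i\big(f_i\ln f_i+(1-f_i)\ln(1-f_i)\big).$$

The Hamiltonian $H(D)$ is the derivative of $E$ at $D$. Concavity of $E_{xc}$ gives
$$E(D')\le E(D)+\operatorname{tr}\big(H(D)(D'-D)\big)+\tfrac12\|\rho_{D'}-\rho_D\|_c^2, \tag{2.3}$$
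with equality if $E_{xc}=0$. In the molecular model,
$$H(D)=A+\rho_D*|r|^{-1}+g'(\rho_D).$$
Since $\rho_D\in L^1\cap L^3$, this is a relatively compact perturbation of $-\frac12\Delta$, and its essential spectrum is $[0,\infty)$.

## 3. A Rounding Method for EDFT.

In this section, $F$ is any function on $\mathcal D$ such that $F(D)-\frac12\|\rho_D\|_c^2$ is concave. The main example is $F=E$. For an ensemble $(X,f)$, define
$$\kappa_i=f_i(1-f_i),\qquad s=\sum_i\kappa_i,\qquad J_{ij}=\|\psi_i\overline{\psi_j}\|_c^2,$$
$$y_i=\sum_{j\ne i}\kappa_jJ_{ij},\qquad Y=\sum_i\kappa_iy_i=\sum_{i\ne j}\kappa_i\kappa_jJ_{ij}.$$
Our potential function is
$$\Psi(X,f)=Y/s,\qquad\text{with }\Psi=0\text{ if }s=0. \tag{3.1}$$
It is an exchange energy per unit of fractional occupation. An index $i$ is called *fractional* if $\kappa_i>0$. Since $p_e$ is an integer, there is never exactly one fractional index.

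Each step selects two distinct fractional indices satisfying
$$sJ_{ij}-2(y_i+y_j)+2Y/s\le0. \tag{3.2}$$
It then replaces the block $\operatorname{Diag}(f_i,f_j)$ of $D$, in the basis $\psi_i,\psi_j$, by
$$N_\zeta=\begin{pmatrix}f_i&\sqrt\tau\,\zeta\\ \sqrt\tau\,\bar\zeta&f_j\end{pmatrix},\qquad\tau=\min\{f_if_j,(1-f_i)(1-f_j)\},\qquad\zeta^4=1. \tag{3.3}$$
The eigenvalues of $N_\zeta$ are $0$ and $f_i+f_j$ if $f_i+f_j\le1$, and $1$ and $f_i+f_j-1$ otherwise. Diagonalizing $N_\zeta$ therefore gives an ensemble $(X_\zeta,f_\zeta)$ with fewer fractional indices. We denote its density matrix by $D_\zeta$.

**Algorithm 1: A rounding method for EDFT**

1. Start from an ensemble $(X,f)$.
2. While there are fractional indices:
   - Choose distinct fractional indices $i,j$ satisfying (3.2).
   - Form $(X_\zeta,f_\zeta)$ from (3.3) for the four values of $\zeta$.
   - Replace $(X,f)$ by the candidate with the least $F(D_\zeta)+\Psi(X_\zeta,f_\zeta)$.
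3. Return $P=\sum_if_i\psi_i\psi_i^*$.

Only $O(p)$ of the integrals $J_{ij}$ change in one step. The whole method thus uses $O(p^2)$ Coulomb integrals and $O(p)$ evaluations of $F$.

### 3.1. Analysis of the Rounding Method.

We first show that the selection step can always be carried out.

LEMMA 3.1. *If $s>0$, then some pair of distinct fractional indices satisfies* (3.2).

*Proof.* Multiply the left side of (3.2) by $\kappa_i\kappa_j$ and sum over ordered pairs $i\ne j$. The result is
$$sY-4\sum_i\kappa_iy_i(s-\kappa_i)+\frac{2Y}s\Big(s^2-\sum_l\kappa_l^2\Big)=-sY+4\sum_i\kappa_i^2y_i-\frac{2Y}s\sum_l\kappa_l^2.$$
By the symmetry of $J$, this equals
$$\sum_{i\ne j}\kappa_i\kappa_jJ_{ij}\Big(-s+2(\kappa_i+\kappa_j)-\frac2s\sum_l\kappa_l^2\Big).$$
Since $2\sum_l\kappa_l^2\ge(\kappa_i+\kappa_j)^2$, the bracket is at most $-(s-\kappa_i-\kappa_j)^2/s\le0$. The weighted sum is nonpositive, so (3.2) holds for some pair of positive weight. □

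The next lemma shows that the decrease of $\Psi$ pays for the increase of $F$.

LEMMA 3.2. *A step of Algorithm 1 does not increase $F+\Psi$.*

*Proof.* Let $\mathbb E$ denote the average over the four values of $\zeta$. We have $\mathbb ED_\zeta=D$ and
$$\rho_{D_\zeta}-\rho_D=2\sqrt\tau\operatorname{Re}(\zeta\psi_i\overline{\psi_j}),\qquad\mathbb E\|\rho_{D_\zeta}-\rho_D\|_c^2=2\tau J_{ij}.$$
Jensen's inequality for the concave part of $F$ gives
$$\mathbb EF(D_\zeta)\le F(D)+\tau J_{ij}. \tag{3.4}$$

To compute the new potential, note that
$$N_\zeta-N_\zeta^2=\begin{pmatrix}\kappa_i-\tau&\sqrt\tau\,\zeta(1-f_i-f_j)\\ \sqrt\tau\,\bar\zeta(1-f_i-f_j)&\kappa_j-\tau\end{pmatrix}.$$
This matrix is positive semidefinite of rank at most one. It represents $\kappa'\psi'\psi'^*$, where $\psi'$ is the one new orbital that may still be fractional and $\kappa'$ is its weight. In particular $\kappa_i,\kappa_j\ge\tau$, and the new value of $s$ is $s-2\tau$ for every $\zeta$.

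For $l\ne i,j$, the quantity $\kappa'\|\psi'\overline{\psi_l}\|_c^2$ is linear in $\kappa'\psi'\psi'^*$. Its average is therefore $(\kappa_i-\tau)J_{il}+(\kappa_j-\tau)J_{jl}$. Hence the new value $Y_\zeta$ of $Y$ satisfies
$$\begin{aligned}\mathbb EY_\zeta&=Y-2\kappa_i\kappa_jJ_{ij}-2\tau\big(y_i+y_j-(\kappa_i+\kappa_j)J_{ij}\big)\\&=Y-2\tau(y_i+y_j)+2\big(\tau^2-(\kappa_i-\tau)(\kappa_j-\tau)\big)J_{ij}\\&\le Y-2\tau(y_i+y_j)+2\tau^2J_{ij}.\end{aligned}$$
Combining this with (3.2), we obtain
$$(s-2\tau)\tau J_{ij}+\mathbb EY_\zeta\le Y+\tau\big(sJ_{ij}-2(y_i+y_j)\big)\le(s-2\tau)\frac Ys.$$

If $s>2\tau$, division by $s-2\tau$ gives
$$\tau J_{ij}+\mathbb E\Psi(X_\zeta,f_\zeta)\le\Psi(X,f). \tag{3.5}$$
If $s=2\tau$, then $i,j$ are the only fractional indices and $\kappa_i=\kappa_j=\tau$. In that case $\Psi(X,f)=\tau J_{ij}$ and the new potential is zero, so (3.5) holds as well.

By (3.4) and (3.5), the average of $F+\Psi$ over the four candidates is at most its current value. So is the minimum. □

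THEOREM 3.3. *Suppose that Assumption 2.1 or 2.2 holds, and let $(X,f)$ be an ensemble with $p$ orbitals and density matrix $D$. After at most $p-1$ steps, Algorithm 1 returns $P\in\mathcal P$ with range in the span of $X$ and*
$$F(P)\le F(D)+\Psi(X,f). \tag{3.6}$$
*In the discretized model, $\Psi\le\ell/4$. In the molecular model, if $s>0$,*
$$\Psi\le\frac14\Big(\frac1s\sum_i\kappa_i\|\nabla\psi_i\|^2\Big)^{1/2}\le\frac14\max_{\kappa_i>0}\|\nabla\psi_i\|. \tag{3.7}$$

*Proof.* Each step lowers the number of fractional indices, and $\Psi=0$ at termination. Lemmas 3.1 and 3.2 give (3.6).

Let $\kappa(x,x')=\sum_i\kappa_i\psi_i(x)\overline{\psi_i(x')}$. In the discretized model, $|K_{xx'}|\le\ell$ and $\kappa_i\le1/4$. Adding the terms $i=j$ to $Y$ yields
$$Y\le\sum_{x,x'}K_{xx'}|\kappa(x,x')|^2\le\ell\sum_i\kappa_i^2\le\frac{\ell s}4.$$
In the molecular model, we apply (1.1) in the variable $r$ and then the Cauchy-Schwarz inequality in $r'$:
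$$Y\le\iint\frac{|\kappa(r,r')|^2}{|r-r'|}\le\Big(\sum_i\kappa_i^2\Big)^{1/2}\Big(\sum_i\kappa_i^2\|\nabla\psi_i\|^2\Big)^{1/2}\le\frac14\Big(s\sum_i\kappa_i\|\nabla\psi_i\|^2\Big)^{1/2}.$$
Dividing by $s$ completes the proof. □

COROLLARY 3.4. *Under Assumption 2.1,*
$$E_{ext}\le E_{KS}\le E_{ext}+\ell/4.$$
*If $(X,f)$ is a global minimizer of the EDFT model and $P$ is its rounding with $F=E$, then*
$$M(X,f)\le E_{KS}\le E(P)\le M(X,f)+\alpha|R(f)|+\ell/4.$$

*Proof.* Apply Theorem 3.3 to a minimizer of the extended model and to $(X,f)$, respectively. The inequality $M(X,f)\le E_{KS}$ holds because projections are feasible for EDFT and have zero entropy. □

REMARK 3.5. *The choice $F(D')=\frac12\|\rho_{D'}-\rho_D\|_c^2$ is also allowed. It shows that every ensemble, at any temperature, can be rounded to a projection with $\|\rho_P-\rho_D\|_c^2\le2\Psi(X,f)$.*

### 3.2. Sharpness of the Bound.

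PROPOSITION 3.6. *For every $p_e\ge1$ there is a discretized model with $\ell=1$ and $E_{KS}-E_{ext}\ge1/24$. In this model, some ensemble satisfies $E_{KS}=E(D)+\Psi(X,f)$ with $\Psi(X,f)>0$.*

*Proof.* Choose unit vectors $u_1,\dots,u_4\in\mathbb C^2$ whose Bloch vectors $b_x\in\mathbb R^3$ form a regular tetrahedron. Then $\sum_xb_x=0$ and $\sum_xb_xb_x^\top=\frac43I$. The map $v\mapsto(u_x^*v/\sqrt2)_x$ is an isometry onto a subspace $\mathcal H_0\subset\mathbb C^4$. Take
$$\mathcal H=\mathcal H_0\oplus\mathbb C^{p_e-1},\qquad A=0\oplus(-I),\qquad K=I,\qquad E_{xc}=0.$$

Every $P\in\mathcal P$ has the form $I-ww^*$ with a unit vector $w\in\mathcal H$. Let the component of $w$ in $\mathcal H_0$ have squared norm $\theta\in[0,1]$ and Bloch vector $b$. On the first four sites, $\rho_x=\frac12-\frac\theta4(1+b_x\cdot b)$, so
$$\sum_{x\le4}\rho_x^2=1-\theta+\theta^2/3\ge1/3.$$
Each remaining site contributes $-\rho_x+\rho_x^2/2\ge-1/2$. Equality holds throughout for $\theta=1$, so $E_{KS}=\frac16-\frac{p_e-1}2$.

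The matrix $D=\frac12I\oplus I$ has energy $\frac18-\frac{p_e-1}2$. Its two fractional orbitals have opposite Bloch vectors $\pm b$. Hence $J_{12}=\frac1{16}\sum_x(1-(b_x\cdot b)^2)=\frac16$ and $\Psi=J_{12}/4=\frac1{24}$. □

## 4. Local Minimizers of the KSDFT Model.

Fix $P\in\mathcal P$ and write $H=H(P)$ and $Q=I-P$. We measure the failure of the Aufbau principle by
$$\mathcal G(P)=\sup_{D\in\mathcal D}\operatorname{tr}\big(H(P-D)\big). \tag{4.1}$$
This is zero exactly when $P$ occupies the lowest levels of its own Hamiltonian. If $E$ is convex on $\mathcal D$, then $E(P)-E_{ext}\le\mathcal G(P)$.

A *direction* is an operator $\Gamma=Q\Gamma P$, with range in $H^1$ in the molecular model. For $\Gamma=\sum_i\eta_i\psi_i^*$, put $\sigma_\Gamma=\operatorname{Re}\sum_i\eta_i\overline{\psi_i}$ and
$$\mathcal B(\Gamma)=\operatorname{tr}(\Gamma^*H\Gamma)-\operatorname{tr}(\Gamma H\Gamma^*)+2\|\sigma_\Gamma\|_c^2. \tag{4.2}$$
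In the molecular model, local minimality refers to the $H^1$ topology of the orbitals.

LEMMA 4.1. *If $P$ is a local minimizer of $E$ on $\mathcal P$, then $QHP=0$ and $\mathcal B(\Gamma)\ge0$ for every direction $\Gamma$.*

*Proof.* The curve $P_t=e^{t(\Gamma-\Gamma^*)}Pe^{-t(\Gamma-\Gamma^*)}$ lies in $\mathcal P$, acts in a fixed finite-dimensional space, and satisfies
$$P_t=P+t(\Gamma+\Gamma^*)+t^2(\Gamma\Gamma^*-\Gamma^*\Gamma)+O(t^3).$$
For small $|t|$, inequality (2.3) gives
$$0\le E(P_t)-E(P)\le2t\operatorname{Re}\operatorname{tr}(H\Gamma)+t^2\mathcal B(\Gamma)+O(t^3).$$
The linear term must vanish for every $\Gamma$, which gives $QHP=0$. The quadratic term is then nonnegative. □

The next lemma is the main estimate of this section. Among the rotations that couple two $m$-dimensional subspaces, it finds one that barely changes the density.

LEMMA 4.2. *Let $\psi_1,\dots,\psi_m$ and $\phi_1,\dots,\phi_m$ be two orthonormal families in $\mathcal H$. There is $T\in\mathbb C^{m\times m}$ with $\|T\|_F=1$ such that $\sigma_T=\operatorname{Re}\sum_{a,i}T_{ai}\phi_a\overline{\psi_i}$ satisfies*
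$$\|\sigma_T\|_c^2\le\frac\ell{4m^2}$$
*in the discretized model. In the molecular model, for families in $H^1$, the bound is*
$$\|\sigma_T\|_c^2\le c\,k\,m^{-5/3},\qquad k^2=\frac1m\sum_i\|\nabla\psi_i\|^2.$$

*Proof.* Let $\nu=\sum_i|\psi_i|^2$. Regard $\mathbb C^{m\times m}$ as a real space of dimension $2m^2$, and define the real-linear map $\mathcal ST=\sigma_T/\sqrt\nu$, with value zero where $\nu=0$. Summing over the standard real basis gives
$$\|\mathcal S\|_F^2=\sum_{a,i}\int_{\nu>0}\frac{|\phi_a|^2|\psi_i|^2}\nu\le m, \tag{4.3}$$
where the integral is a sum in the discretized model.

1) In the discretized model, $\|\sigma_T\|_c=\|\mathcal K\mathcal ST\|$ with $\mathcal K=K^{1/2}\operatorname{Diag}(\sqrt\nu)$. We have $\|\mathcal K\|_F^2=\sum_xK_{xx}\nu_x\le\ell m$. The sum of the $2m^2$ singular values of $\mathcal K\mathcal S$, zeros included, is therefore at most $\|\mathcal K\|_F\|\mathcal S\|_F\le m\sqrt\ell$. The smallest one is at most $\sqrt\ell/(2m)$.

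2) In the molecular model, $\|\sigma_T\|_c^2=\langle\mathcal ST,\mathcal W\mathcal ST\rangle$, where $\mathcal W$ has kernel $\sqrt{\nu(r)}\,|r-r'|^{-1}\sqrt{\nu(r')}$. Hölder's inequality and (1.2) give
$$\int\nu^{3/2}\le m^{1/4}\Big(\int\nu^{5/3}\Big)^{3/4}\le c\,m\,k^{3/2}.$$
By the CLR bound, at most $m^2$ eigenvalues of $\mathcal W$ exceed $\lambda=c\,k\,m^{-2/3}$, for a suitable $c$.

The matrices $T$ for which $\mathcal ST$ is orthogonal to the corresponding real eigenfunctions form a real subspace of dimension at least $m^2$. By (4.3), this subspace contains a unit vector $T$ with $\|\mathcal ST\|^2\le1/m$. For this $T$ we have $\|\sigma_T\|_c^2\le\lambda/m$. □

Let $\lambda^o_1\ge\dots\ge\lambda^o_{p_e}$ be the eigenvalues of $H$ compressed to the range of $P$, with orthonormal eigenvectors $\psi_1,\dots,\psi_{p_e}$. Let $\lambda^u_1\le\lambda^u_2\le\cdots$ be the min-max values of $H$ compressed to the range of $Q$, with $\lambda^u_m=+\infty$ if $m$ exceeds its dimension. Define
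$$\delta_m=\max\{\lambda^o_m-\lambda^u_m,0\},\qquad H_0=PHP+QHQ.$$
By Ky Fan's principle, the infimum of $\operatorname{tr}(H_0D)$ over $\mathcal D$ is the sum of the $p_e$ smallest numbers in the two lists together. Since $\lambda^o_m-\lambda^u_m$ is nonincreasing in $m$, it follows that
$$\sup_{D\in\mathcal D}\operatorname{tr}\big(H_0(P-D)\big)=\sum_{m=1}^{p_e}\delta_m. \tag{4.4}$$

LEMMA 4.3. *Suppose that $\mathcal B(\Gamma)\ge-\varepsilon\|\Gamma\|_F^2$ for all directions, where $\varepsilon\ge0$. In the discretized model,*
$$\delta_m\le\frac\ell{2m^2}+\varepsilon.$$
*In the molecular model,*
$$\delta_m\le c\,m^{-5/3}\max_{i\le m}\|\nabla\psi_i\|+\varepsilon.$$

*Proof.* We may assume that $\lambda^u_m<\infty$. For $\beta>0$, choose orthonormal $\phi_1,\dots,\phi_m$ in the range of $Q$ such that $H\preceq\lambda^u_m+\beta$ on their span. Take $T$ from Lemma 4.2 and set $\Gamma=\sum_{a,i\le m}T_{ai}\phi_a\psi_i^*$. Then $\|\Gamma\|_F=1$ and
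$$-\varepsilon\le\mathcal B(\Gamma)\le\lambda^u_m+\beta-\lambda^o_m+2\|\sigma_T\|_c^2.$$
Insert the bounds of Lemma 4.2 and let $\beta\to0$. □

We can now bound $\mathcal G$ in the discretized model, also at points that are only approximately second-order critical.

THEOREM 4.4. *Suppose that Assumption 2.1 holds. Let $\varepsilon_1,\varepsilon_2\ge0$, and let $P\in\mathcal P$ satisfy $\|QHP\|_F\le\varepsilon_1$ and $\mathcal B(\Gamma)\ge-\varepsilon_2\|\Gamma\|_F^2$ for all directions. Then*
$$\mathcal G(P)\le\frac{\pi^2}{12}\ell+\sqrt{p_e}\,\varepsilon_1+p_e\varepsilon_2.$$
*In particular, if $E$ is convex on $\mathcal D$, every local minimizer of $E$ on $\mathcal P$ satisfies*
$$E(P)\le E_{ext}+\frac{\pi^2}{12}\ell.$$

*Proof.* Lemma 4.3 and (4.4) bound $\operatorname{tr}(H_0(P-D))$ by $\frac\ell2\sum_mm^{-2}+p_e\varepsilon_2$.

For $D\in\mathcal D$, the matrix $PDQ=P(D-\frac12I)Q$ has rank at most $p_e$ and spectral norm at most $1/2$. Hence
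$$\big|\operatorname{tr}\big((H-H_0)(P-D)\big)\big|\le2\|QHP\|_F\|PDQ\|_F\le\sqrt{p_e}\,\varepsilon_1.$$
This proves the first assertion. The second follows from Lemma 4.1 and convexity. □

When $E_{xc}=0$, the form $\mathcal B$ is half the second derivative of $E$ along the geodesics $P_t$. The hypotheses of Theorem 4.4 are then the usual stopping conditions of a Riemannian trust-region method, whose complexity bounds [5] involve no spectral gap.

## 5. Uniform Bounds for Molecules.

Throughout this section, Assumption 2.2 holds, and $C,C_1,C_2$ denote positive constants that depend only on $z$ and $c_{xc}$.

The estimates (3.7) and Lemma 4.3 involve the kinetic energy of individual orbitals. To bound it uniformly, we must exclude that many distant nuclei create a deep potential well. We include a harmonic trap, which will supply compactness. For $0\le\omega\le1$, let
$$E_\omega(D)=E(D)+\omega\int|r|^2\rho_D,\qquad H_\omega(D)=H(D)+\omega|r|^2.$$

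LEMMA 5.1. *Let $D=\sum_{i\le p}f_i\psi_i\psi_i^*\in\mathcal D$, where the $\psi_i$ are orthonormal eigenfunctions of $H=H_\omega(D)$ with eigenvalues at most $\mu$. Suppose that, for some $\delta\ge0$, the spectral projection $\Pi=1_{(-\infty,\mu-\delta)}(H)$ satisfies $\Pi\preceq D$. Then*
$$\|\nabla\psi_i\|^2\le C(1+\delta),\qquad i=1,\dots,p.$$

*Proof.* Write $\rho=\rho_D$ and $H=-\frac12\Delta-\Phi+g'(\rho)$, where
$$\Phi=(\mathfrak m-\rho)*|r|^{-1}-\omega|r|^2.$$
Fix a radial $\eta\in C_c^\infty(B_1(0))$ that is nonnegative, has integral one, and is positive on the closure of $B_{1/2}(0)$. By Newton's theorem, $w=|r|^{-1}-\eta*|r|^{-1}$ satisfies $0\le w\le|r|^{-1}1_{B_1(0)}$. Also, $\eta*|r|^2-|r|^2$ is a constant in $[0,1]$. Consequently,
$$\Phi-\eta*\Phi\le W:=1+w*\mathfrak m.$$
By Minkowski's inequality, $\|W\|_{L^{5/2}(B_2(y))}\le C$ for every $y$.

Set $U=\max\{1,\ \mu+\sup\eta*\Phi\}$, which is finite. Then $\Phi+\mu\le U+W$, and
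$$H-\mu\succeq-\tfrac12\Delta-U-W-c_{xc}\rho^{1/3}. \tag{5.1}$$

1) We first bound $S=\sup_y\int_{B_1(y)}\rho^{5/3}$, which is finite by (1.2). Let $\chi$ be a translate of a fixed smooth cutoff with $0\le\chi\le1$, equal to one on $B_1(y)$ and supported in $B_2(y)$. Testing the eigenvalue equations with $\chi^2\psi_i$ gives
$$\sum_if_i\langle\chi\psi_i,(H-\mu)\chi\psi_i\rangle\le\frac12\int|\nabla\chi|^2\rho.$$
We apply (5.1), then (1.2) to $\chi D\chi$, and then Hölder's inequality:
$$\int_{B_1(y)}\rho^{5/3}\le C\int_{B_2(y)}\big(U+W+\rho^{1/3}\big)\rho\le CUS^{3/5}+CS^{4/5}.$$
Taking the supremum over $y$ yields $S^{2/5}\le CU$.

2) We next bound $H-\mu$ from below. On a unit cube $\Omega$, for $t\in\{5/2,3\}$, the Gagliardo-Nirenberg and Young inequalities give
$$\int_\Omega|v||\phi|^2\le\frac18\|\phi\|_{H^1(\Omega)}^2+c\,\|v\|_{L^t(\Omega)}^{2t/(2t-3)}\|\phi\|_{L^2(\Omega)}^2.$$
Use this with $v=W$ and $t=5/2$. Use it again with $v=c_{xc}\rho^{1/3}$ and $t=3$, noting that $\|\rho^{1/3}\|_{L^3(\Omega)}^2\le CS^{2/5}\le CU$. Summing over a tiling of $\mathbb R^3$ and using (5.1), we obtain
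$$\langle\phi,(H-\mu)\phi\rangle\ge\frac14\|\nabla\phi\|^2-C_1U\|\phi\|^2. \tag{5.2}$$
In particular, $\|\nabla\psi_i\|^2\le4C_1U$. It remains to show that $U\le C(1+\delta)$. We may assume that $U=\mu+\sup\eta*\Phi$.

3) Suppose that the supremum is not attained. The function $\eta*\Phi$ is continuous, and at infinity it tends to $-\infty$ if $\omega>0$ and to $0$ if $\omega=0$. Hence $\omega=0$ and $U=\mu$. Since $\Pi$ has finite rank and the essential spectrum starts at zero, $\mu-\delta\le0$. Thus $U\le\delta$.

4) Suppose that the supremum is attained at $y$, and let $B=B_{1/2}(y)$. Then
$$0\ge\Delta(\eta*\Phi)(y)=4\pi\,\big(\eta*(\rho-\mathfrak m)\big)(y)-6\omega,$$
which implies $\int_B\rho\le C_2$. The function $h=U+W-\Phi-\mu$ is nonnegative and satisfies $(\eta*h)(y)=(\eta*W)(y)\le C$. Therefore $\int_Bh\le C$.

Fix an orthonormal family of $\lceil2C_1C_2\rceil$ functions in $C_c^\infty(B_{1/2}(0))$, chosen independently of the molecule, and translate it to $B$. The sum of $\langle\phi,D\phi\rangle$ over this family is at most $\int_B\rho\le C_2$. Hence some member $\phi$ satisfies
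$$\langle\phi,\Pi\phi\rangle\le\langle\phi,D\phi\rangle\le\frac1{2C_1}.$$
By (5.2) and the spectral theorem, $H-\mu\succeq-C_1U\,\Pi-\delta$. Thus
$$\langle\phi,(H-\mu)\phi\rangle\ge-U/2-\delta.$$
On the other hand, $g'\le0$ and $-\Phi-\mu\le h-U$, so
$$\langle\phi,(H-\mu)\phi\rangle\le\tfrac12\|\nabla\phi\|^2+\|\phi\|_\infty^2\int_Bh-U\le C-U.$$
These two inequalities give $U\le2C+2\delta$. □

We now prove the relaxation bound. It requires neither charge neutrality nor the existence of minimizers in (2.2).

THEOREM 5.2. *Under Assumption 2.2, there is a constant $C$, depending only on $z$ and $c_{xc}$, such that for every $p_e\ge1$,*
$$E_{ext}\le E_{KS}\le E_{ext}+C.$$

*Proof.* The first inequality holds because $\mathcal P\subset\mathcal D$. For the second, fix $0<\omega\le1$.

Up to an additive constant that may depend on the system, $E_\omega(D)$ is bounded below by $\frac14\operatorname{tr}(-\Delta D)+\omega\int|r|^2\rho_D$. Since $-\Delta+|r|^2$ has compact resolvent, a minimizing sequence in $\mathcal D$ has a subsequence that converges in trace norm. Its densities are bounded in $L^3$, and hence converge in $L^t$ for $1\le t<3$. The kinetic and trap energies are lower semicontinuous, and the other terms converge. Thus $E_\omega$ has a minimizer $D$.

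Let $H=H_\omega(D)$. Applying the analogue of (2.3) for $E_\omega$ along segments starting at $D$ shows that $D$ minimizes $D'\mapsto\operatorname{tr}(HD')$ over $\mathcal D$. The operator $H$ has discrete spectrum. If $\mu$ is its $p_e$th eigenvalue, then
$$1_{(-\infty,\mu)}(H)\preceq D\preceq1_{(-\infty,\mu]}(H).$$
Hence $D$ has finite rank, and its orbitals can be chosen as eigenfunctions of $H$. Lemma 5.1 with $\delta=0$ gives $\|\nabla\psi_i\|\le C$.

The trap energy is linear in $D$ and finite on the span of these orbitals. Theorem 3.3 with $F=E_\omega$ therefore provides $P\in\mathcal P$ with
$$E_{KS}\le E_\omega(P)\le\min_{\mathcal D}E_\omega+C.$$

Finally, finite-rank elements of $\mathcal D$ with compactly supported orbitals are dense in the energy norm, and $E$ is continuous in that norm. Consequently $\min_{\mathcal D}E_\omega\to E_{ext}$ as $\omega\to0$. The constant does not depend on $\omega$, which completes the proof. □

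The same lemma makes the estimates of Section 4 uniform.

THEOREM 5.3. *Under Assumption 2.2, there is a constant $C$, depending only on $z$ and $c_{xc}$, such that every local minimizer $P$ of $E$ on $\mathcal P$ satisfies*
$$\lambda^o_m-\lambda^u_m\le Cm^{-5/3}\quad(1\le m\le p_e),\qquad\mathcal G(P)\le C. \tag{5.3}$$
*If $g=0$, then moreover*
$$E(P)+\tfrac12\|\rho_P-\rho_D\|_c^2\le E(D)+C\qquad\text{for all }D\in\mathcal D. \tag{5.4}$$
*In particular, $E(P)\le E_{ext}+C$ when $g=0$.*

*Proof.* By Lemma 4.1, $QHP=0$, so the $\psi_i$ are eigenfunctions of $H$. Put $\mu=\lambda^o_1$ and $\delta=\delta_1$. Then $\mu-\delta\le\lambda^u_1$, and $H\succeq\lambda^u_1$ on the range of $Q$. It follows that $1_{(-\infty,\mu-\delta)}(H)\preceq P$. Lemma 5.1 with $\omega=0$ gives
$$\|\nabla\psi_i\|^2\le C(1+\delta_1)\qquad\text{for all }i.$$

Lemmas 4.1 and 4.3 now yield
$$\delta_m\le Cm^{-5/3}\sqrt{1+\delta_1}.$$
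The case $m=1$ shows that $\delta_1\le C$, and the first bound in (5.3) follows. The second follows from (4.4), because $H=H_0$ and $\sum_mm^{-5/3}<\infty$.

If $g=0$, then (2.3) is an identity, and
$$E(D)=E(P)+\operatorname{tr}\big(H(D-P)\big)+\tfrac12\|\rho_D-\rho_P\|_c^2\ge E(P)-\mathcal G(P)+\tfrac12\|\rho_D-\rho_P\|_c^2.$$
This proves (5.4). □

REMARK 5.4. *Let $g=0$, and suppose that the extended model has a minimizer $D$. By* (5.4), *the electric fields generated by $\rho_P$ and $\rho_D$ differ by a bounded amount in $L^2(\mathbb R^3)$. Their difference therefore exceeds $\varepsilon$ in root mean square on at most $C/\varepsilon^2$ disjoint unit cubes, however large the molecule is.*

## 6. Concluding remarks.

For concave exchange-correlation energies and complex orbitals, the standard and extended Kohn-Sham energies per electron differ by $O(1/p_e)$, at bounded local nuclear charge or at fixed $\ell$. An ensemble computation can be converted to integer occupations at a bounded cost in total energy. In the reduced Hartree-Fock model, the absence of a gap may leave the occupied subspace poorly determined, but all local minimizers have the same total energy and density up to a bounded error.

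The rounding works by mixing fractional orbitals that overlap little, including orbitals in distant parts of the system. For example, Theorem 5.2 shows that $n_0$ copies of a molecule, placed sufficiently far apart, have standard Kohn-Sham energy at most $n_0E_{ext}+C$, where $E_{ext}$ refers to one copy. Whenever the two models differ for a single copy, the standard model thus fails to be additive over many distant copies.

The results have several limits. The molecular constants have not been evaluated, and optimality of the order is proved only within the class of discretized models. When $E$ is not convex, Theorems 4.4 and 5.3 bound the Aufbau defect of a local minimizer, but not its distance from the global minimum. Gradient-corrected functionals are in general not concave and are not covered. It would be useful to know whether Theorem 5.2 extends to them, and whether the exponent $5/3$ in (5.3) is optimal.
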